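# The Large-Sample Cost of Exploiting Binary Demand in Balanced Off-Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Elmachtoub, Gupta and Zhao (2023) evaluate a pricing policy with weights that optimize a worst-case criterion built on the exact variance of binary demand. We ask whether using this variance helps at the revenue function that actually generated the data. For mean squared error, under overlap and in large samples, it does not. The estimator is never better to first order than the balanced estimator that ignores the binary structure, and it can be worse by an arbitrarily large factor. The cause is a bias of order $n^{-1/2}$, which we characterize. For wide uncertainty sets the bias has an explicit direction that does not depend on the kernel, and it reaches full size exactly when the propensity ratio has half the smoothness of the kernel. For narrow sets its maximum over the set never vanishes. The same mechanism benefits the Bernstein criterion: that lower bound adapts to the true variance and stays asymptotically valid when the radius of the uncertainty set is too small.

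## 1 INTRODUCTION

Balanced off-policy evaluation (Kallus, 2018) estimates the value of a new policy by a weighted average of logged rewards. Its weights minimize the worst-case mean squared error (MSE) over a ball in a reproducing kernel Hilbert space (RKHS), with the noise variance treated as given. In pricing, the response is a purchase decision, so its variance is determined by its mean. Elmachtoub, Gupta and Zhao (2023), hereafter EGZ, put this relation into the worst case. They call the resulting method BOPE-B and the constant-variance method BOPE. They also propose BOPE-Bern, which optimizes a worst-case Bernstein bound. Under overlap, they prove an MSE of order $1/n$ and a Bernstein margin of order $n^{-1/2}$.

Sharper results are available when the variance does not move with the mean. Donoho (1994) develops the minimax theory of linear estimators under Gaussian noise. Hirshberg, Maleki and Zubizarreta (2019) show that kernel minimax weights are semiparametrically efficient; see also Hirshberg and Wager (2021). Mou et al. (2023) obtain instance-optimal rates without overlap. Since BOPE-B minimizes the exact worst-case MSE, one might expect it to inherit the efficiency of BOPE.

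Recent work on binary responses compares worst cases. The closest is Ishihara, Sawada and Yata (2025), who compute minimax linear weights for regression discontinuity over a Lipschitz class. They find that the worst-case gain over constant-variance weights vanishes in large samples.

A classical example suggests looking elsewhere in the parameter space. The minimax estimator of a single binomial proportion (Hodges and Lehmann, 1950) shrinks toward $1/2$ by a relative amount $n^{-1/2}$, and is asymptotically worse than the sample mean at every other proportion. We show that BOPE-B has an infinite-dimensional version of this behavior, even when demand $1/2$ is far outside the uncertainty set.

Our results go beyond this literature in three ways.

*(i)* BOPE weakly dominates BOPE-B to first order, uniformly over plausible revenue functions. The ratio of their errors can be arbitrarily large.

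*(ii)* We characterize the bias of BOPE-B. It is invisible in the first-order value of the minimax problem, and is selected by lower-order terms of a nonconcave inner maximization. This produces a smoothness threshold with no counterpart in the binomial problem.

*(iii)* We find the limit law of the BOPE-Bern bound. It depends on neither the kernel nor the radius.

**Paper Outline:** Section 2 gives the model, and Section 3 collects facts about balancing weights. Section 4 states the theorems, Section 5 gives two examples, and Section 6 concludes. The remaining proofs are in the appendices.

## 2 NOTATION AND MODEL

Let $\mathcal Z$ be a compact metric space of feature–price pairs, on which the price $p$ is continuous and positive. Customer $i\le n$ has a logged pair $Z_i$, with price $p_i$, and a target pair $Z_{n+i}$. Given the design $Z_1,\dots,Z_{2n}$, the purchases $D_i\in\{0,1\}$ are independent with $\mathbb E[p_iD_i]=r(Z_i)$. Write $r=\hat r+\Delta$ for a known reference $\hat r$. The estimand and estimator of EGZ are
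$$
\mathcal R=\frac1n\sum_{i=1}^n r(Z_{n+i}),\qquad 
\hat{\mathcal R}(w)=\frac1n\sum_{i=1}^n\big\{w_i\,(p_iD_i-\hat r(Z_i))+\hat r(Z_{n+i})\big\}.
$$

**Assumption 1 (Sampling, Overlap and Kernel).**

- The pairs $(Z_i,Z_{n+i})$ are i.i.d., with marginals $P$ and $Q$. The law $P$ has full support, and $W=dQ/dP$ is bounded and positive.
- The kernel $K$ is continuous, $K(z,z)\le1$, and its RKHS $\mathcal H$ is dense in $C(\mathcal Z)$.
- The reference is continuous with $0<\hat r<p$.
- The kernel, the reference and the radius $\Gamma>0$ (the $\hat\Gamma$ of EGZ) are fixed.

Write $P_n$ and $Q_n$ for averages over the logged and target points. The norms of $\mathcal H$, $L^2(P)$ and $L^2(P_n)$ are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_n$, and $\langle\cdot,\cdot\rangle$ is the inner product of $\mathcal H$. Inside an average, $K$ denotes the feature map. Thus $P_n[uK]=n^{-1}\sum_iu_iK(Z_i,\cdot)$, which has norm at most $P_n|u|$. Limits of random quantities are in probability, and $\Rightarrow$ denotes convergence in law.

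Put $q=p/2-\hat r$. Under the revenue function $\hat r+f$, an observation has variance
$$v_f=(\hat r+f)(p-\hat r-f)=p^2/4-(f-q)^2 .$$
Define the *imbalance* $\beta(w)=\sqrt n\,(P_n[wK]-Q_n[K])$. By Lemma 1 of EGZ, $n$ times the MSE given the design is
$$L_n(w,f)=\langle\beta(w),f\rangle^2+P_n[w^2v_f].$$

Let $\mathcal C_n$ be the set of $f$ with $\|f\|\le\Gamma$ and $0\le\hat r+f\le p$ at the $2n$ design points. Its values at those points form the uncertainty set of EGZ. Let $\mathcal C\subseteq\mathcal C_n$ impose the inequalities on all of $\mathcal Z$. It contains a ball of some radius $\rho_0>0$ about $0$. We study three sets of weights.

- **BOPE-B.** $w^{M}$ minimizes $J_n(w)=\max_{f\in\mathcal C_n}L_n(w,f)$. We write $\beta_n=\beta(w^M)$.
- **BOPE.** $w^0$ minimizes $\max_f\langle\beta(w),f\rangle^2+\sigma^2P_n[w^2]$ for a fixed $\sigma>0$. The maximum may be over $\mathcal C_n$ or over the whole ball.
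- **BOPE-Bern.** With $\epsilon\in(0,1)$ and $c_\epsilon=\sqrt{2\log(1/\epsilon)}$, $w^B$ minimizes
$$B_n(w)=\max_{f\in\mathcal C_n}\Big\{\langle\beta(w),f\rangle+c_\epsilon\sqrt{P_n[w^2v_f]}\Big\}+\frac{\log(1/\epsilon)}{3\sqrt n}\max_i|w_i|p_i .$$
The reported lower bound is $\mathrm{LB}=\hat{\mathcal R}(w^B)-B_n(w^B)/\sqrt n$.

Each objective is convex and coercive, and any measurable minimizer may be used.

## 3 PROPERTIES OF BALANCING WEIGHTS

The usual efficient variance for $\mathcal R$ under $\hat r+f$ is
$$V(f)=P[W^2v_f]=V(0)+2\langle a,f\rangle-\langle f,Uf\rangle,$$
where $a=P[W^2qK]$ and $U=P[W^2K\otimes K]$. The empirical versions are $a_w=P_n[w^2qK]$ and $U_w=P_n[w^2K\otimes K]$.

The next lemma says that bounded imbalance prevents the variance from falling below $V$, while any prescribed imbalance can be produced at no first-order cost in variance. (See Appendix A for the proof.)

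**Lemma 1 (Imbalance and Variance).** *Under Assumption 1, the following hold for weights that depend only on the design.*

*(a) If $\|\beta(w)\|$ and $\|w\|_n$ are $O_p(1)$, then for every bounded measurable $v$,*
$$P_n[w^2v]=P[W^2v]+P_n[(w-W)^2v]+o_p(1).$$

*(b) For each $\gamma\in\mathcal H$ there are weights with $\|\beta(w)-\gamma\|\to0$ and $\max_i|w_i-W(Z_i)|=o_p(n^{-1/4})$.*

*(c) Suppose $\|w-W\|_n\to0$. Then $\|a_w-a\|+\|U_w-U\|=O_p(\|w-W\|_n+n^{-1/2})$, and $P_n[w^2v_f]\to V(f)$ uniformly over $\|f\|\le\Gamma$. For any fixed truth $\Delta\in\mathcal H$,*
$$\sqrt n\,(\hat{\mathcal R}(w)-\mathcal R)-\langle\beta(w),\Delta\rangle\Rightarrow N(0,V(\Delta)).$$

The ball $\{\|f\|\le\Gamma\}$ is compact in $C(\mathcal Z)$ and $V$ is strictly concave. Hence $V$ has a unique maximizer $f^*$ on the ball. Put
$$V^*=V(f^*),\qquad v^*=v_{f^*},\qquad g=Wv^*.$$
There is a multiplier $\mu\ge0$ with $a-Uf^*=\mu f^*$ and $\mu(\Gamma-\|f^*\|)=0$. Let $M=\mu I+U$ and $\|h\|_M^2=\langle h,Mh\rangle$. Expanding $V$ about $f^*$ gives
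$$V^*-V(f)=\mu(\Gamma^2-\|f\|^2)+\|f-f^*\|_M^2.\tag{1}$$

**Assumption 2 (Regular Worst Case).** We have $0<\hat r+f^*<p$ on $\mathcal Z$, and $g$ is not $P$-a.e. a scalar multiple of $f^*$.

The first part holds, for example, if $\Gamma<\min_{\mathcal Z}\min(\hat r,p-\hat r)$, or if $q$ is in the ball.

**Definition 1 (Wide and Narrow Balls).** The ball is *wide* if $q\in\mathcal H$ and $\|q\|<\Gamma$. It is *narrow* if it does not contain $q$.

A wide ball regards demand $1/2$ as plausible. It has $f^*=q$, $v^*=p^2/4$ and $\mu=0$. A narrow ball has $\mu>0$, because $\mu=0$ would give $P[W^2(q-f^*)K]=0$ and hence $f^*=q$. The two cases omit at most one value of $\Gamma$.

## 4 THEORETICAL RESULTS

### 4.1 Mean Squared Error

Assumptions 1 and 2 hold throughout this subsection. (See Appendix B for the proof of the first result.)

**Theorem 1 (No First-Order Gain).** *Both $\|w^0-W\|_n$ and $\|w^M-W\|_n$ tend to $0$. Moreover, $\|\beta(w^0)\|\to0$, $\|\beta_n\|=O_p(1)$ and $\langle\beta_n,f^*\rangle\to0$. Uniformly over $f\in\mathcal C_n$,*
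$$L_n(w^0,f)=V(f)+o_p(1),\qquad L_n(w^M,f)=V(f)+\langle\beta_n,f\rangle^2+o_p(1).$$
*Both $J_n(w^0)$ and $J_n(w^M)$ tend to $V^*$.*

The statement about BOPE is a version of the efficiency result of Hirshberg et al. (2019). The main question is whether the loss $\langle\beta_n,f\rangle^2$ vanishes.

Informally, a squared bias up to $V^*-V(f)$ at $f$ does not affect the worst case. The optimizer can spend this allowance on a slight reduction of the variance at $f^*$. The next two theorems describe how it does so.

For a wide ball, let $\kappa e$ be the residual of $Wg$ after projection onto the span of $Wq$ in $L^2(P)$, normalized so that $\|e\|_2=1$. Assumption 2 gives $\kappa>0$. Define $\beta^*=-P[WeK]$, so that
$$\langle\beta^*,\Delta\rangle=-P[We\Delta].$$
This expression involves neither $K$ nor $\Gamma$. To measure the smoothness of $g=Wp^2/4$, let $g_\lambda$ attain
$$A(\lambda)=\min_{h\in\mathcal H}\big\{P[(g-h)^2/v^*]+\lambda\|h\|^2\big\},$$
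and put $\Psi(\lambda)=\sqrt\lambda\,\|g_\lambda\|^2$. We have $A'(\lambda)=\|g_\lambda\|^2\le A(\lambda)/\lambda$ and $A(0+)=0$. So $\Psi(\lambda)\to0$ as $\lambda\to0$ if and only if $A(\lambda)=o(\sqrt\lambda)$.

**Theorem 2 (Wide Balls).** *Suppose the ball is wide.*

*(i) There are random $\theta_n\in[0,1]$ with $\|\beta_n-\theta_n\beta^*\|\to0$.*

*Suppose also that, for some $C<\infty$ and $\alpha\in[0,1/2)$,*
$$\|h\|_\infty\le C\|h\|_2^{1-\alpha}\|h\|^\alpha\quad\text{for all }h\in\mathcal H.\tag{2}$$

*(ii) We have $\theta_n\to1$ if and only if $A(\lambda)=o(\sqrt\lambda)$. In that case, for any fixed truth $\Delta\in\mathcal H$,*
$$\sqrt n\,(\hat{\mathcal R}(w^M)-\mathcal R)\Rightarrow N\big(-P[We\Delta],\,V(\Delta)\big).$$

*(iii) We have $\theta_n\to0$ along any sequence of sample sizes on which $\Psi(1/n)\to\infty$.*

(See Appendix C for the proof.)

**Remark 1 (Half the Smoothness).** Condition (2) is a standard embedding condition (Fischer and Steinwart, 2020). Let $\mathcal Z$ be a cube, let $P$ have a density bounded above and away from zero, and let $\mathcal H$ be the Sobolev space $H^\nu$ with $\nu>\dim\mathcal Z$, as for a Matérn kernel. Then (2) holds with $\alpha=\dim\mathcal Z/(2\nu)$.

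Here $\sqrt{A(\lambda)}$ is equivalent to the real interpolation functional of $g$ between $L^2$ and $H^\nu$, evaluated at $\sqrt\lambda$. Hence the full bias appears if $W\in H^{\nu/2}$. If $W\notin H^t$ for some $t<\nu/2$, then $\Psi$ is unbounded near $0$ and the bias vanishes along a subsequence. A smoother propensity ratio therefore makes BOPE-B worse.

**Remark 2 (What the Bias Buys).** Let $u$ minimize $\|\beta(u)\|^2+P_n[u^2p^2/4]$. When $\theta_n\to1$, the proof shows that $\|\beta(u)\|\to0$ and that BOPE-B improves on the worst-case MSE of $u$ by $(2\kappa+o_p(1))n^{-3/2}$. It pays $((P[We\Delta])^2+o_p(1))/n$ at the truth. When $\mathcal Z$ is one point, $p=1$ and $\hat r=1/2$, this is the Hodges–Lehmann trade-off, with $\kappa=1/4$.

For a narrow ball, a first-order loss occurs whatever the smoothness of $W$. (See Appendix D for the proof.) We write $g\in\mathcal H$ when $g$ agrees $P$-a.e. with an element of $\mathcal H$.

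**Theorem 3 (Narrow Balls).** *Suppose the ball is narrow.*

*(i) We have $\|\beta_n\|^2\ge\mu-o_p(1)$. Hence $\sup_{f\in\mathcal C}\langle\beta_n,f\rangle^2\ge\mu\rho_0^2-o_p(1)$.*

*(ii) If $g\notin\mathcal H$, then $\langle\beta_n,f\rangle\to0$ for each fixed $f\in\mathcal H$, but*
$$\sup_{f\in\mathcal C}\langle\beta_n,f\rangle^2\to\mu\Gamma^2 .$$
*This limit is attained along design-dependent $f_n\in\mathcal C$ with $\|f_n\|_\infty\to0$.*

*(iii) If $g\in\mathcal H$, let $g^\perp\ne0$ be its component $M$-orthogonal to $f^*$. Then $\langle\beta_n,g\rangle\le-\|g^\perp\|_M+o_p(1)$, so the loss persists at the fixed truth $\rho_0g/\|g\|$. If also $\mathcal C$ is the whole ball, then $\beta_n\to-Mg^\perp/\|g^\perp\|_M$ in $\mathcal H$.*

### 4.2 Bernstein Bound

BOPE-Bern also has a bias of order $n^{-1/2}$, but here it is useful. (See Appendix E for the proof.)

**Theorem 4 (Limit Law of the Lower Bound).** *Under Assumption 1 alone, $\|w^B-W\|_n\to0$,*
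$$\beta(w^B)\to-\frac{c_\epsilon\,a}{\sqrt{V(0)}}\ \text{ in }\mathcal H,\qquad B_n(w^B)\to c_\epsilon\sqrt{V(0)} .$$
*For every fixed $\Delta\in\mathcal H$ with $0\le\hat r+\Delta\le p$, whether or not $\|\Delta\|\le\Gamma$, we have $\sqrt n\,(\mathcal R-\mathrm{LB})\Rightarrow N(m(\Delta),V(\Delta))$, where*
$$m(\Delta)=c_\epsilon\sqrt{V(\Delta)}+c_\epsilon\,\frac{\big(\sqrt{V(\Delta)}-\sqrt{V(0)}\big)^2+\|W\Delta\|_2^2}{2\sqrt{V(0)}} .$$

The first term of $m(\Delta)$ is the margin of an oracle who knows the variance. The second is quadratic in the error of the reference. The bias thus supplies a tangent-line estimate of the true standard deviation. This resembles an empirical Bernstein bound (Maurer and Pontil, 2009), although the weights never see the purchases.

By comparison, Theorem 1 gives $B_n(w^0)\to c_\epsilon\sqrt{V^*}$. A bound built on BOPE weights pays for the largest plausible variance even when the reference is exact.

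**Remark 3 (Misspecified Radius).** Since $m(\Delta)\ge c_\epsilon\sqrt{V(\Delta)}$ and $m(\Delta)>0$, the limiting coverage is at least $\Pr(N(0,1)\le c_\epsilon)\ge1-\epsilon$. This holds pointwise in $\Delta$, however small $\Gamma$ is.

## 5 EXAMPLES

Both examples show that the loss grows without bound as purchases become rare.

**(a) Constant demand and a Matérn kernel.** Take the setting of Remark 1, with $W\in H^{\nu/2}$, $\hat r=p/2$ and $\Gamma\ge\|p\|/2$. Then $q=0$, Assumption 2 holds, and $e$ is proportional to $W^2p^2$. Let demand be a constant $d\in(0,1)$, so that $\Delta=(d-\frac12)p\in\mathcal C$. Theorems 1 and 2 give
$$
\frac{L_n(w^M,\Delta)}{L_n(w^0,\Delta)}\to1+\frac{(\frac12-d)^2}{d(1-d)}\cdot\frac{(P[W^3p^3])^2}{P[W^2p^2]\,P[W^4p^4]} .
$$
The last factor is near $1$ when $Wp$ varies little. At a purchase rate of 2%, the ratio is then close to $12.8$.

**(b) An accurate reference and a Gaussian kernel.** Let $\mathcal Z$ be a cube, $\hat r=dp$ with $0<d\le1/8$, and $\Gamma\le\frac14\min p$. Suppose $W$ does not agree a.e. with a real-analytic function.

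On the ball, $q-f\ge p/8$, so the ball is narrow. Since $K\ge0$, the equation $\mu f^*=P[W^2(q-f^*)K]$ gives $f^*\ge0$ and $\mu\Gamma\ge\|P[W^2pK]\|/8$. The function $v^*$ is positive and analytic, so $g\notin\mathcal H$ and Assumption 2 holds. Along the plausible revenue functions of Theorem 3(ii), which converge uniformly to $\hat r$, the ratio of errors tends to
$$1+\frac{\mu\Gamma^2}{V(0)}\ \ge\ 1+\frac{\Gamma\,\|P[W^2pK]\|}{8d\,P[W^2p^2]} .$$

## 6 CONCLUSION

Letting the variance move with the mean inside a worst case introduces a first-order bias. Under the MSE criterion, this can cost an unbounded factor at plausible revenue functions, for a lower-order gain in the worst case. Under the Bernstein criterion, it makes the lower bound adapt to the true variance. For large samples with overlap, the results favor BOPE for point estimates, and BOPE-Bern for guarantees when the reference is reasonably accurate.

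The theorems assume i.i.d. customers, a bounded propensity ratio and fixed hyperparameters. They do not contradict the experiments of EGZ, which use $n=50$, little overlap and fitted hyperparameters. The corresponding comparison without overlap remains open.

## A Proof of Lemma 1

Let $\xi=\beta(W)$. It is $n^{-1/2}$ times a sum of bounded, centered, i.i.d. elements of $\mathcal H$. So $\|\xi\|=O_p(1)$, and its covariance does not depend on $n$.

(a) For $h\in\mathcal H$, we have $P_n[(w-W)h]=n^{-1/2}\langle\beta(w)-\xi,h\rangle\to0$. Since $\mathcal H$ is dense in $L^2(P)$ and $\|w-W\|_n=O_p(1)$, the same holds with $Wv$ in place of $h$. Now expand $w^2=W^2+2W(w-W)+(w-W)^2$.

(b) The operator $T=P[K\otimes K]$ is compact, and it is injective because $P$ has full support. Its empirical version satisfies $\|T_n-T\|=O_p(n^{-1/2})$. Let $E_n$ be the spectral projection of $T$ onto eigenvalues at least $n^{-1/8}$. Put
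$$u=T^{-1}E_n(\gamma-\xi),\qquad w_i=W(Z_i)+n^{-1/2}u(Z_i).$$
Then $\|u\|_\infty\le\|u\|=O_p(n^{1/8})$, and
$$\beta(w)=\xi+T_nu=\gamma-(I-E_n)(\gamma-\xi)+o_p(1).$$
The projections $E_n$ increase to $I$, and $\xi$ has a fixed trace-class covariance. Hence $\mathbb E\|(I-E_n)(\gamma-\xi)\|^2\to0$.

(c) Replacing $w$ by $W$ in $a_w$, $U_w$ or $P_n[w^2v_0]$ costs at most a constant times $P_n|w^2-W^2|=O_p(\|w-W\|_n)$. What remains are averages of bounded i.i.d. Hilbert-space elements, with errors $O_p(n^{-1/2})$. This proves the first two claims.

The last expression in (c) equals $n^{-1/2}\sum_iw_i(p_iD_i-r(Z_i))$. Replacing $w$ by $W$ changes it by a term with conditional mean zero and conditional variance $O(\|w-W\|_n^2)$. The central limit theorem finishes the proof. ∎

## B Proof of Theorem 1 and a Least Favorable Prior

Let $\tilde w$ be given by Lemma 1(b) with $\gamma=0$. By Lemma 1(c), $L_n(\tilde w,f)\to V(f)$ uniformly on the ball. Thus $J_n(w^M)\le V^*+o_p(1)$.

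For any $w$, $J_n(w)$ is at least $\rho_0^2\|\beta(w)\|^2$ and at least $P_n[w^2v_0]$. So Lemma 1(a) applies to $w^M$. Since $f^*\in\mathcal C$,
$$V^*+o_p(1)\ge J_n(w^M)\ge\langle\beta_n,f^*\rangle^2+V^*+P_n[(w^M-W)^2v^*]+o_p(1).$$
As $\min v^*>0$, we obtain $\|w^M-W\|_n\to0$, $\langle\beta_n,f^*\rangle\to0$ and $J_n(w^M)\to V^*$.

For BOPE, comparison with $\tilde w$ gives
$$\rho_0^2\|\beta(w^0)\|^2+\sigma^2P_n[(w^0)^2]\le\sigma^2P[W^2]+o_p(1).$$
Lemma 1(a) with $v=1$ yields $\|\beta(w^0)\|\to0$ and $\|w^0-W\|_n\to0$. The remaining claims follow from Lemma 1(c). ∎

From here through Appendix D, write $w=w^M$ and $\beta=\beta_n$. We discard events whose probability tends to zero.

**Lemma 2 (Least Favorable Prior).** *There is a finitely supported probability $\Pi$ on the maximizers of $L_n(w,\cdot)$ over $\mathcal C_n$ with the following properties. Put*
$$\tau=\langle\beta,f\rangle,\qquad \bar v=\mathbb E_\Pi v_f,\qquad \bar g=-\sqrt n\,\mathbb E_\Pi[\tau f]\in\mathcal H.$$
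*Then $w_i\bar v(Z_i)=\bar g(Z_i)$ for $i\le n$, and*
$$\mathbb E_\Pi\|f-f^*\|_\infty^2\to0,\qquad \mathbb E_\Pi\tau^2\to0,\qquad\|\bar g-g\|_n\to0 .$$

*Proof.* The function $L_n(w,f)$ is convex and smooth in $w$. It depends on $f$ only through its values at the design points, which range over a compact set. By Danskin's theorem, $\partial J_n(w)$ is the convex hull of the gradients at the maximizers. Some finite convex combination $\Pi$ of these gradients is therefore zero. Its $i$th coordinate is
$$2n^{-1/2}\,\mathbb E_\Pi[\tau f(Z_i)]+2n^{-1}w_i\bar v(Z_i),$$
which gives the identity.

It follows that $w$ minimizes the convex function $\mathbb E_\Pi L_n(\cdot,f)$. Hence
$$V^*+o_p(1)=J_n(w)\le\mathbb E_\Pi L_n(\tilde w,f)=\mathbb E_\Pi V(f)+o_p(1).$$
So $\mathbb E_\Pi[V^*-V(f)]\to0$. The first limit follows because $f^*$ is the unique maximizer of $V$ on a compact subset of $C(\mathcal Z)$. The second follows from $\mathbb E_\Pi\tau^2=J_n(w)-\mathbb E_\Pi V(f)+o_p(1)$. Finally, $\bar v\to v^*$ uniformly and $\|w-W\|_n\to0$, which gives the third. ∎

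## C Proof of Theorem 2

Choose $\rho>0$ such that $q+\rho\varphi\in\mathcal C$ whenever $\|\varphi\|\le1$. Write
$$h=f-q,\qquad\delta=J_n(w)-P_n[w^2v^*],\qquad s=\mathbb E_\Pi\tau^2,\qquad\tau_q=\langle\beta,q\rangle .$$
For $f\in\mathcal C_n$ we have $\tau^2-\|wh\|_n^2\le\delta$, with equality on the support of $\Pi$. Therefore $\tau_q^2\le\delta\le\tau^2$ on that support, and $\delta\le s\to0$. Also $s>0$, since otherwise $\bar g=0$.

**Step 1: The direction of the bias.** Let $f$ be in the support of $\Pi$. The derivative of $L_n(w,\cdot)$ at $f$ toward $q+\rho\varphi$ is nonpositive. Taking the supremum over $\varphi$ gives
$$\rho\,\|\tau\beta-U_wh\|\le\tau(\tau-\tau_q)-\|wh\|_n^2=\delta-\tau\tau_q\le2|\tau|\sqrt\delta .$$
Put $k=\mathbb E_\Pi[\tau h]/s$ and $y_i=w_ik(Z_i)$, so that $U_wk=P_n[wyK]$. Multiplying $\tau\beta-U_wh$ by $\tau/s$ and averaging gives
$$\|\beta-P_n[wyK]\|\le2\sqrt\delta/\rho .\tag{3}$$
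By the triangle and Cauchy–Schwarz inequalities,
$$\|y\|_n\le s^{-1}\mathbb E_\Pi\big[|\tau|\sqrt{\tau^2-\delta}\big]\le\sqrt{1-\delta/s}.\tag{4}$$

By definition, $y=-t\,w\bar g-c\,wq$, with $t=1/(\sqrt n\,s)$ and $c=\mathbb E_\Pi\tau/s$. If $q=0$, set $c=0$. Theorem 1 and Lemma 2 give $P_n|w\bar g-Wg|\to0$ and $P_n|wq-Wq|\to0$.

Pair $y$ with the bounded function $e$, and also with $Wq$ if $q\neq0$. This gives a linear system for $(t,c)$, or for $t$ alone if $q=0$. Its matrix converges to a nonsingular triangular one, and its other side is $O_p(1)$ by (4). So $t,c=O_p(1)$, and $P_n|y-\tilde y|\to0$ for $\tilde y=-tWg-cWq$.

Since $P_n|(w-W)y|\to0$, (3) yields $\beta=P[W\tilde yK]+o_p(1)$. Now $\tau_q\to0$ shows that $P[\tilde y\,Wq]\to0$. Thus $\tilde y$ equals $-t\kappa e$ plus an $o_p(1)$ multiple of $Wq$. Pairing $y$ with $e$ again, (4) gives $t\kappa\le\sqrt{1-\delta/s}+o_p(1)$. With $\theta_n=\min(1,t\kappa)$, we obtain (i), together with
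$$P_n|y+\theta_ne|\to0,\qquad\theta_n=\frac{\kappa}{\sqrt n\,s}+o_p(1),\qquad\theta_n^2\le1-\frac\delta s+o_p(1).\tag{5}$$

**Step 2: A ridge estimate.** This step uses standard operator bounds (cf. Caponnetto and De Vito, 2007). Fix $\eta>0$ and let $\lambda=\eta/n$. Put $S=P[K\otimes K/v^*]$ and $S_n=P_n[K\otimes K/v^*]$. By (2) and Young's inequality, for $\varphi\in\mathcal H$ and $z\in\mathcal Z$,
$$\|\varphi\|_\infty^2\le C\lambda^{-\alpha}\langle\varphi,(S+\lambda)\varphi\rangle,\qquad\|(S+\lambda)^{-1/2}K(z,\cdot)\|^2\le C\lambda^{-\alpha}.\tag{6}$$
The expected squared Hilbert–Schmidt norm of $(S+\lambda)^{-1/2}(S_n-S)(S+\lambda)^{-1/2}$ is therefore $O(n^{2\alpha-1})=o(1)$. So we may assume $S_n+\lambda\succeq\frac12(S+\lambda)$.

The normal equation for $g_\lambda$ is $(S+\lambda)g_\lambda=Q[K]$. Define $\hat g=(S_n+\lambda)^{-1}Q_n[K]$. Then
$$(S_n+\lambda)(\hat g-g_\lambda)=(Q_n-Q)[K]-(P_n-P)[g_\lambda K/v^*]=:\zeta .$$
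Since $\|g_\lambda\|_2$ is bounded, (6) gives $\mathbb E\|(S+\lambda)^{-1/2}\zeta\|^2=O(n^{\alpha-1})$. Hence
$$P_n[(\hat g-g_\lambda)^2/v^*]+\lambda\|\hat g-g_\lambda\|^2=o_p(n^{-1/2}).\tag{7}$$

**Step 3: Sufficiency in (ii).** Suppose $A(\lambda)=o(\sqrt\lambda)$. Take $\eta=1$ and define weights $u=\hat g/v^*$. Then $\beta(u)=-\hat g/\sqrt n$, which is the optimality condition for the weights of Remark 2. By (7) and Markov's inequality,
$$\|\hat g\|^2=o_p(\sqrt n),\qquad\|\beta(u)\|+\|u-W\|_n=o_p(n^{-1/4}).$$

For $\lambda'\in[\lambda/2,\lambda]$, (6) gives
$$\|g_\lambda-g_{\lambda'}\|_\infty^2\le C\lambda^{-\alpha}A(\lambda)=O(\lambda^{1/2-\alpha}).$$
Summing the square roots over dyadic scales shows that $g_\lambda$ converges uniformly, necessarily to a version of $g$. Also $\|\hat g-g_\lambda\|_\infty\to0$ by (6) and (7). Thus $\max_{i\le n}|\hat g(Z_i)-g(Z_i)|\to0$.

For any weights $w'$,
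$$P_n[w'^2v^*]-P_n[u^2v^*]=P_n[(w'-u)^2v^*]+2n^{-1/2}\langle\beta(w')-\beta(u),\hat g\rangle.\tag{8}$$
Apply this to $w$. Using $\langle\beta(u),\hat g\rangle\le0$ and (3),
$$J_n(w)-P_n[u^2v^*]\ge\delta-\frac{4\sqrt\delta\,\|\hat g\|}{\rho\sqrt n}+\frac2{\sqrt n}P_n[wy\hat g].$$
The first two terms sum to at least $-4\|\hat g\|^2/(\rho^2n)=o_p(n^{-1/2})$. By (4) and (5), $P_n[wy\hat g]=-\theta_n\kappa+o_p(1)$. Therefore
$$\sqrt n\,\big(J_n(w)-P_n[u^2v^*]\big)\ge-2\theta_n\kappa-o_p(1).\tag{9}$$

For an upper bound, fix $0<b<b'<1$ and let $w'=u\,(1-be/\sqrt n)$. Then
$$\langle\beta(w'),f\rangle=\langle\beta(u),f\rangle-bP_n[ueq]-bP_n[ueh].$$
Since $P[Weq]=0$, the first two terms are together bounded by some $\varepsilon_n=o_p(n^{-1/4})$, uniformly on the ball. The third is at most $b\|e\|_n\|uh\|_n\le b'\|w'h\|_n$ in absolute value. So
$$J_n(w')-P_n[w'^2v^*]\le\sup_{x\ge0}\{(\varepsilon_n+b'x)^2-x^2\}=\frac{\varepsilon_n^2}{1-b'^2}=o_p(n^{-1/2}).$$
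The right side of (8) equals $O_p(1/n)-2bn^{-1/2}P_n[ue\hat g]$, and $P_n[ue\hat g]\to\kappa$. Hence
$$\sqrt n\,\big(J_n(w')-P_n[u^2v^*]\big)\le-2b\kappa+o_p(1).$$
Since $J_n(w)\le J_n(w')$ and $b<1$ is arbitrary, (9) forces $\theta_n\to1$. The limit law follows from Lemma 1(c).

The two bounds also show that the left side of (9) tends to $-2\kappa$. As $J_n(u)=P_n[u^2v^*]+o_p(n^{-1/2})$, this proves Remark 2.

**Step 4: Necessity in (ii), and part (iii).** Return to a general $\eta$, with no assumption on $A$. Put $\omega=w\,\mathbb E_\Pi[h^2]/v^*$. Since $\bar v=v^*-\mathbb E_\Pi[h^2]$, Lemma 2 gives $S_n\bar g=P_n[(w-\omega)K]$. Therefore
$$Q_n[K]=S_n\bar g+P_n[\omega K]-n^{-1/2}P_n[wyK]-n^{-1/2}\big(\beta-P_n[wyK]\big).$$
Apply $\sqrt\lambda\,(S_n+\lambda)^{-1}$ and bound the norms of the four terms.

1. The first is at most $\sqrt\lambda\,\|\bar g\|\le\Gamma\sqrt{\eta s}$.
2. The second is at most $\|(S_n+\lambda)^{-1/2}P_n[\omega K]\|\le C\|\omega\|_n\le C\,\mathbb E_\Pi[\|wh\|_n\|h\|_\infty]$. As $\|wh\|_n\le|\tau|$, Lemma 2 shows that this is $o_p(1)\sqrt s$.
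3. By (6), the third is at most $Cn^{-1/2}\lambda^{-\alpha/2}P_n|wy|=o_p(n^{-1/4})$.
4. By (3), the fourth is at most $(2/\rho)\sqrt{\delta/\eta}$.

Their sum bounds $\sqrt\lambda\,\|\hat g\|$. Using (7) and dividing by $\lambda^{1/4}$ gives
$$\sqrt{\Psi(\eta/n)}\le(\sqrt n\,s)^{1/2}\Big(\Gamma\eta^{1/4}+\frac{2}{\rho\,\eta^{3/4}}\sqrt{\delta/s}+o_p(1)\Big)+o_p(1).\tag{10}$$

Suppose $\theta_n\to1$. Then (5) gives $\sqrt n\,s\to\kappa$ and $\delta/s\to0$, so $\limsup_n\Psi(\eta/n)\le\kappa\Gamma^2\sqrt\eta$. Because $\|g_\lambda\|$ is monotone in $\lambda$, the same bound holds for $\limsup_{\lambda\to0}\Psi(\lambda)$. Letting $\eta\to0$ proves necessity.

Suppose instead that $\Psi(1/n)\to\infty$ along a sequence. Then (10) with $\eta=1$ and $\delta\le s$ gives $\sqrt n\,s\to\infty$ along it. By (5), $\theta_n\to0$. ∎

## D Proof of Theorem 3

**Part (i).** Let $f_0$ be a point in the support of $\Pi$ with the smallest $|\tau|$, and put $\tau_0=\langle\beta,f_0\rangle$. Then $\tau_0\to0$ and $V(f_0)=J_n(w)-\tau_0^2+o_p(1)\to V^*$. By (1), $\|f_0-f^*\|\to0$. Assumption 2 then makes the pointwise constraints slack at $f_0$.

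The first-order condition at $f_0$ is therefore
$$\tau_0\beta+a_w-U_wf_0=\mu_nf_0,\qquad\mu_n\ge0,\qquad\mu_n(\Gamma-\|f_0\|)=0.$$
The left side of the first equation tends to $\mu f^*\ne0$. So $\mu_n\to\mu$ and $\|f_0\|=\Gamma$. With $h=f-f_0$, the usual trust-region identity (Moré and Sorensen, 1983) follows by expanding the quadratic:
$$L_n(w,f)-L_n(w,f_0)=\langle\beta,h\rangle^2-\langle h,(\mu_n+U_w)h\rangle-\mu_n(\Gamma^2-\|f\|^2).$$

The left side vanishes on the support of $\Pi$. Hence $|\langle\beta,h\rangle|\ge(1-o_p(1))\|h\|_M$ uniformly on that support. Our choice of $f_0$ also gives $\tau\langle\beta,h\rangle=\tau(\tau-\tau_0)\ge0$ there. Put
$$y=-\sqrt n\,\mathbb E_\Pi[\tau h]=\bar g+\sqrt n\,(\mathbb E_\Pi\tau)f_0.$$
Then
$$-\langle\beta,y\rangle=\sqrt n\,\mathbb E_\Pi\big[|\tau|\,|\langle\beta,h\rangle|\big]\ge(1-o_p(1))\|y\|_M\ge(\sqrt\mu-o_p(1))\|y\|.\tag{11}$$
Finally, $y\ne0$, because $\inf_c\|\bar g-cf_0\|_n\to\inf_c\|g-cf^*\|_2>0$. This proves (i).

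**An upper bound.** By Theorem 1 and (1), uniformly over $f\in\mathcal C$ with $\|f\|=\Gamma$,
$$|\langle\beta,f-f^*\rangle|\le\|f-f^*\|_M+o_p(1).\tag{12}$$
For a small fixed $\vartheta>0$ and every unit $\varphi\perp f^*$, the function $f^*\cos\vartheta+\Gamma\varphi\sin\vartheta$ is such an $f$. Hence $|\langle\beta,\varphi\rangle|\le\|\varphi\|_M+C\vartheta+o_p(1)$, uniformly in $\varphi$. Let $\vartheta\to0$. Projecting off $f^*$ extends the bound to random $\varphi$:
$$|\langle\beta,\varphi\rangle|\le\|\varphi\|_M+o_p(1)\quad\text{if }\|\varphi\|=O_p(1)\text{ and }\langle\varphi,f^*\rangle\to0.\tag{13}$$

**Part (ii).** Every closed ball in $\mathcal H$ is compact in $C(\mathcal Z)$. It therefore has positive $L^2(P)$ distance from $g$, and the law of large numbers holds uniformly on it. Since $\|\bar g-g\|_n\to0$, it follows that $\|\bar g\|\to\infty$.

Let $x_n=\bar g/\|\bar g\|$. Then $\|x_n\|_n\to0$, and so $\|x_n\|_2\to0$. Compactness and full support give $\|x_n\|_\infty\to0$. Consequently $\|Ux_n\|\to0$, and $\langle x_n,f\rangle\to0$ for each fixed $f\in\mathcal H$.

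Write $y/\|y\|=c_1x_n+c_2f_0$ with $c_1>0$. As $\langle x_n,f_0\rangle\to0$, we have $c_1\le1+o_p(1)$ and $c_2=O_p(1)$. Since $\tau_0\to0$, (11) gives $-\langle\beta,x_n\rangle\ge\sqrt\mu-o_p(1)$. Together with (13), this shows $\langle\beta,x_n\rangle\to-\sqrt\mu$.

Let $\chi=\beta+\sqrt\mu\,x_n$. It is asymptotically orthogonal to $x_n$ and to $f^*$. Apply (13) to $\varphi=-x_n+t\chi$ with $t=\sqrt\mu/\|M\|$:
$$\sqrt\mu+t\|\chi\|^2\le\sqrt{\mu+t^2\|M\|\,\|\chi\|^2}+o_p(1)\le\sqrt\mu+\tfrac t2\|\chi\|^2+o_p(1).$$
So $\beta=-\sqrt\mu\,x_n+o_p(1)$ in $\mathcal H$. All the claims follow with $f_n=\Gamma x_n$, which lies in $\mathcal C$ with probability tending to one.

**Part (iii).** Let $\gamma=-Mg^\perp/\|g^\perp\|_M$. Then $\langle\gamma,f^*\rangle=0$, $\langle\gamma,g\rangle=-\|g^\perp\|_M$, and $|\langle\gamma,h\rangle|\le\|h\|_M$ for all $h$.

Fix $0<b<b'<1$. Lemma 1(b) gives $w'$ with $\beta(w')\to b\gamma$ and $\|w'-W\|_n=o_p(n^{-1/4})$. Adding an $o_p(n^{-1/2})$ multiple of $f^*$ to $w'$ preserves both properties and makes $\langle\beta(w'),f^*\rangle=0$.

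For $f$ in the ball, now put $h=f-f^*$. By (1) and Lemma 1(c), uniformly in $f$,
$$L_n(w',f)-P_n[w'^2v^*]\le-(1-b'^2)\|h\|_M^2+o_p(n^{-1/4})\|h\|\le o_p(n^{-1/2}).$$
Therefore
$$P_n[w^2v^*]\le J_n(w)\le J_n(w')\le P_n[w'^2v^*]+o_p(n^{-1/2}).$$
For any weights $u$,
$$P_n[u^2v^*]=P_n[(u-W)^2v^*]+2n^{-1/2}\langle\beta(u),g\rangle+2Q_n[g]-P_n[W^2v^*].$$
Applying this to $w$ and $w'$ gives $\langle\beta,g\rangle\le-b\|g^\perp\|_M+o_p(1)$. Let $b\to1$.

Suppose $\mathcal C$ is the whole ball. For a unit $\varphi$ with $|\langle\varphi,f^*\rangle|$ bounded away from zero, apply (12) to the reflection $f^*-2\langle f^*,\varphi\rangle\varphi$. Together with (13), this gives $|\langle\beta,\varphi\rangle|\le\|\varphi\|_M+o_p(1)$ uniformly over all unit $\varphi$.

So $\|M^{-1}\beta\|_M\le1+o_p(1)$. The $M$-inner product of $M^{-1}\beta$ with the $M$-unit vector $M^{-1}\gamma$ is $-\langle\beta,g^\perp\rangle/\|g^\perp\|_M\ge1-o_p(1)$. Hence $\beta\to\gamma$. ∎

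## E Proof of Theorem 4

Put $s_0=\sqrt{V(0)}$ and $\gamma=-c_\epsilon a/s_0$. Let $w'$ be given by Lemma 1(b) for this $\gamma$. Using $\sqrt x\le(x+s_0^2)/(2s_0)$ and Lemma 1(c), uniformly on $\mathcal C_n$,
$$\sqrt{P_n[w'^2v_f]}\le s_0+\langle a,f\rangle/s_0+o_p(1).$$
In $B_n(w')$, the linear term cancels against $\langle\beta(w'),f\rangle$, and the last term is $O_p(n^{-1/2})$. Thus $B_n(w^B)\le c_\epsilon s_0+o_p(1)$.

For any $w$, $B_n(w)$ is at least $\rho_0\|\beta(w)\|$ and at least $c_\epsilon\sqrt{P_n[w^2v_0]}$. Lemma 1(a) with $v=v_0$ therefore gives $\|w^B-W\|_n\to0$ and $B_n(w^B)\to c_\epsilon s_0$.

Fix a small $t\in(0,\rho_0)$. Taking $f=t\varphi$ in the definition of $B_n$ gives, uniformly over unit $\varphi$,
$$t\langle\beta(w^B),\varphi\rangle+c_\epsilon\sqrt{V(t\varphi)}\le c_\epsilon s_0+o_p(1).$$
Since $\sqrt{V(t\varphi)}\ge s_0+t\langle a,\varphi\rangle/s_0-Ct^2$, we get $\|\beta(w^B)-\gamma\|\le Cc_\epsilon t+o_p(1)$. Letting $t\to0$ proves $\beta(w^B)\to\gamma$.

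By Lemma 1(c), $\sqrt n\,(\mathcal R-\mathrm{LB})$ is asymptotically normal, with variance $V(\Delta)$ and mean
$$c_\epsilon\,\frac{V(0)+\langle a,\Delta\rangle}{s_0}=c_\epsilon\,\frac{V(0)+V(\Delta)+\|W\Delta\|_2^2}{2s_0}=m(\Delta).\qquad∎$$
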